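\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EXP}{\operatorname{E}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\bmid}{\,\big|\,}

\title{Multiplicative Drift as a Riemann Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the multiplicative drift theorem of Doerr, Johannsen, and Winzen, with the original bound $(1+\ln(s_0/s_{\min}))/\delta$.

The expected potentials of the process form a decreasing sequence. Used as the nodes of a Riemann sum, they yield the theorem in a single chain of inequalities. The proof uses no other drift theorem, no case distinction, and no splitting of the run into phases.

We also simplify the principal application. A self-contained argument shows that the (1+1)~Evolutionary Algorithm optimizes every linear function on $n\ge1$ bits in expected time at most $\euler n(1+\ln n)$. This implies the bound $(1+o(1))1.39\,\euler n\ln n$ of Doerr, Johannsen, and Winzen. The argument follows Witt's proof of the bound $\euler n\ln n+O(n)$, but settles its difficult case with one telescoping sum.
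\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that a random process loses, in expectation, at least a $\delta$-fraction of its value in every step. If it starts at $s_0$ and takes no value strictly between $0$ and $s_{\min}$, how long does it need to reach zero?

Doerr, Johannsen, and Winzen~\cite{DJW12} showed that the expected time is at most
\begin{equation}
\label{eq:bound}
\frac{1+\ln(s_0/s_{\min})}{\delta}.
\end{equation}
This \emph{multiplicative drift theorem} has become a standard tool in the runtime analysis of randomized search heuristics; see the surveys by Lengler~\cite{Len20} and K\"otzing~\cite{Koe24}.

Its best-known application is the analysis of the (1+1)~Evolutionary Algorithm ((1+1)~EA) on linear functions. Droste, Jansen, and Wegener~\cite{DJW02} proved an expected optimization time of $O(n\log n)$. Combining their theorem with results of J\"agersk\"upper~\cite{Jag08} on the distribution of the search point, Doerr, Johannsen, and Winzen obtained the bound $(1+o(1))\frac{\euler}{\euler-2}n\ln n\approx 1.39\,\euler n\ln n$. Witt~\cite{Wit13} then improved it to $\euler n\ln n+O(n)$, which is tight up to lower-order terms.

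\subsection{Classical Proofs}

We know of two approaches to the bound~(\ref{eq:bound}).

The first one \emph{rescales the process}. In~\cite{DJW12}, each positive value $s$ is replaced by $1+\ln(s/s_{\min})$. One verifies that the new process has drift at least $\delta$, treating jumps to zero separately, and then invokes the additive drift theorem of He and Yao~\cite{HY04}. The variable drift theorem~\cite{MRC09,Joh10} generalizes this approach by defining the rescaling through an integral. Lengler and Steger~\cite{LS18} give a compact and complete account, in which the additive theorem is proven by a telescoping sum.

The second one, due to Doerr and Goldberg~\cite[Theorem~5]{DG13}, \emph{splits the time axis}. It is the simplest self-contained proof we are aware of. As in the method of expected weight decrease~\cite{NW07}, one shows that the expected value of the process decays geometrically. One then bounds the probability of not having reached zero by one up to time $\lceil\ln(s_0/s_{\min})/\delta\rceil$, and by Markov's inequality afterwards. It remains to sum a geometric series, to compare $1-\delta$ with $\euler^{-\delta}$, and to remove the rounding error by a convexity argument.

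\subsection{Multiplicative Drift as a Riemann Sum}

We combine one ingredient from each approach. Like Doerr and Goldberg, we consider only the expected values $\mu_0,\mu_1,\dots$ of the process and use Markov's inequality. We then apply the integral known from variable drift to these \emph{numbers} rather than to the process.

In this combination, the technical steps of both approaches disappear. The sequence of expected values is deterministic and never increases, so there are no jumps to distinguish and no additive drift theorem is needed. Moreover, we never ask at what time the sequence passes $s_{\min}$, so there is no recurrence to solve and nothing to round.

\subsection{Our Results}

In Section~\ref{sec:drift}, we prove the multiplicative drift theorem in this way. The core of the proof is the single line~(\ref{eq:chain}).

In Section~\ref{sec:linear}, we prove the upper bound $\euler n(1+\ln n)$ for all linear functions and all $n\ge1$. The potential function, up to a small change of base, and the division into cases are taken from Witt~\cite[Theorem~5]{Wit13}. The new step is to condition on the \emph{lightest} zero-bit that flips.

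In both sections, the contribution is the proof rather than the statement. Neither proof relies on any of the cited results.\footnote{Theorem and section numbers in citations refer to the arXiv versions.}

\section{Multiplicative Drift Analysis}
\label{sec:drift}

Let $\mathbb{N}:=\{0,1,2,\dots\}$. For a sequence $\{X^{(t)}\}_{t\in\mathbb{N}}$ of non-negative random variables, we write
\[
T:=\inf\{t\in\mathbb{N}\colon X^{(t)}=0\}\in\mathbb{N}\cup\{\infty\}.
\]
Since $T$ is the number of $t\in\mathbb{N}$ with $T>t$, we have $\EXP[T]=\sum_{t\ge0}\Pr[T>t]$, whether or not this value is finite.

\subsection{The Multiplicative Drift Theorem}

\begin{theorem}[Multiplicative Drift~\cite{DJW12}]
\label{thm:multidrift}
Let $\{X^{(t)}\}_{t\in\mathbb{N}}$ take values in $S\cup\{0\}$, where $S$ is a finite set of positive reals, and let $s_{\min}:=\min S$. Let $\delta>0$, and let $s_0\in S$ satisfy $\Pr[X^{(0)}=s_0]>0$.

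Assume that, for all $t\in\mathbb{N}$ and $s\in S$,
\begin{equation}
\label{eq:multidrift}
\EXP\big[X^{(t)}-X^{(t+1)}\bmid X^{(t)}=s,\ T>t,\ X^{(0)}=s_0\big]\ge\delta s
\end{equation}
whenever the conditioning event has positive probability. Then
\[
\EXP\big[T\bmid X^{(0)}=s_0\big]\le\frac{1+\ln(s_0/s_{\min})}{\delta}.
\]
\end{theorem}

The process need not be monotone or Markovian. Condition~(\ref{eq:multidrift}) spells out that the drift is measured on the runs which start in $s_0$ and have not yet ended. This is left implicit in~\cite[Theorem~3]{DJW12}, and we show in Section~\ref{sec:conditioning} that it cannot be omitted.

\begin{proof}[Proof of Theorem~\ref{thm:multidrift}]
We condition on $X^{(0)}=s_0$ throughout, choose the unit such that $s_{\min}=1$, and set $X^{(t)}:=0$ for $t>T$. Let $\mu_t:=\EXP[X^{(t)}]$. Averaging~(\ref{eq:multidrift}) over $s$ gives
\begin{equation}
\label{eq:means}
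\mu_t-\mu_{t+1}\ge\delta\mu_t,
\end{equation}
and in particular $s_0\ge\mu_0\ge\mu_1\ge\dots\ge0$. Since $T>t$ implies $X^{(t)}\ge1$, we have $\Pr[T>t]\le\min\{1,\mu_t\}=\mu_t/\max\{1,\mu_t\}$. Therefore,
\begin{equation}
\label{eq:chain}
\delta\EXP[T]=\sum_{t\ge0}\delta\Pr[T>t]
\le\sum_{t\ge0}\frac{\mu_t-\mu_{t+1}}{\max\{1,\mu_t\}}
\le\int_0^{s_0}\!\frac{\mathrm{d}u}{\max\{1,u\}}
=1+\ln s_0.
\end{equation}
The last inequality holds because the intervals $(\mu_{t+1},\mu_t]$ are disjoint subsets of $(0,s_0]$, and on the $t$-th interval the integrand is at least $1/\max\{1,\mu_t\}$.
\end{proof}

Once~(\ref{eq:means}) is established, the proof uses neither that $S$ is finite nor that the initial value is fixed. We record the resulting statement, which the argument of~\cite{DG13} yields as well.

\begin{corollary}
\label{cor:means}
Let $\delta>0$ and $s_0\ge s_{\min}>0$. Let $\{X^{(t)}\}_{t\in\mathbb{N}}$ take values in $\{0\}\cup[s_{\min},\infty)$. If $\EXP[X^{(0)}]\le s_0$ and $\EXP[X^{(t+1)}]\le(1-\delta)\EXP[X^{(t)}]$ for all $t\in\mathbb{N}$, then
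\[
\EXP[T]\le\frac{1+\ln(s_0/s_{\min})}{\delta}.
\]
\end{corollary}

\begin{proof}
Scale to $s_{\min}=1$ and let $\mu_t:=\EXP[X^{(t)}]$. These numbers are finite and satisfy~(\ref{eq:means}) by assumption. From there on, the previous proof applies word for word.
\end{proof}

\subsection{The Conditioning in the Drift Assumption}
\label{sec:conditioning}

In~\cite[Theorem~3]{DJW12}, the drift assumption is written in the short form
\begin{equation}
\label{eq:short}
\EXP\big[X^{(t)}-X^{(t+1)}\bmid X^{(t)}=s\big]\ge\delta s.
\end{equation}
The event $T>t$ is added when the assumption is restated in Section~3.3 of that paper. For a process that starts in $s_0$ and stays at zero once it gets there, (\ref{eq:short}) and~(\ref{eq:multidrift}) are identical. For a Markov chain with any initial distribution, (\ref{eq:short}) implies~(\ref{eq:multidrift}) for every $s_0$. So does a drift bound that holds for every history of the underlying algorithm.

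For arbitrary sequences of random variables, the short form cannot be taken literally. We give two examples, both with $\delta=1/2$. See~\cite[Section~8]{Koe24} for a general discussion of conditioning in drift theorems.

To see that the event $T>t$ is needed, let $S=\{1\}$ and choose one of the trajectories
\[
(1,1,1,1,1,\dots),\qquad(1,1,0,1,0,\dots),\qquad(1,0,1,0,1,\dots)
\]
with probabilities $1/4$, $1/4$, and $1/2$, where the last two keep alternating. The left side of~(\ref{eq:short}) is $2/3$ for even $t\ge2$ and $1/2$ otherwise. Nevertheless, $\Pr[T=\infty]=1/4$.

To see that the event $X^{(0)}=s_0$ is needed, let $S=\{1,2\}$ and choose one of
\[
(1,0,0,0,0,\dots),\qquad(1,1,2,1,0,\dots),\qquad(2,1,0,0,0,\dots)
\]
with probabilities $1/5$, $1/5$, and $3/5$, where all three remain at zero. For $s=1$, the left side of~(\ref{eq:short}) equals $1/2$, $1/2$, and $1$ at the times $0$, $1$, and $3$. For $s=2$, it equals $1$ at the times $0$ and $2$. Thus~(\ref{eq:short}) holds, but $\EXP[T\mid X^{(0)}=1]=5/2>1/\delta$.

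\section{The Runtime of the (1+1)~Evolutionary Algorithm on Linear Functions}
\label{sec:linear}

The (1+1)~EA for minimizing $f\colon\{0,1\}^n\to\mathbb{R}$ starts with a uniformly random point $x^{(0)}\in\{0,1\}^n$. In iteration $t$, it creates an offspring $y$ by flipping the bits of $x^{(t)}$ independently, each with probability $1/n$. If $f(y)\le f(x^{(t)})$, the offspring is \emph{accepted} and $x^{(t+1)}:=y$. Otherwise, $x^{(t+1)}:=x^{(t)}$. The \emph{optimization time} is the least $t$ for which $x^{(t)}$ minimizes $f$.

\subsection{Linear Functions}

We prove the following bound, which implies~\cite[Theorem~9]{DJW12}.

\begin{theorem}
\label{thm:linear}
Let $n\ge1$ and let $f(x)=\sum_{i=1}^n w_ix_i$ with $w_1,\dots,w_n\in\mathbb{R}$. Then the (1+1)~EA on $f$ has expected optimization time at most $\euler n(1+\ln n)$.
\end{theorem}

The algorithm treats all positions and both bit values symmetrically. Hence we may assume that $0<w_1\le\dots\le w_\ell$ for some $\ell\le n$ and that all other weights are zero. Bits of weight zero affect neither acceptance nor optimality, so we ignore them. From now on, all indices range over $\{1,\dots,\ell\}$.

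Let $r_i$ be the number of indices $j$ with $w_j<w_i$. Thus $r_i<i$, and $w_j<w_i$ is equivalent to $j\le r_i$. With $\gamma:=1+1/n$, we define the potential function\footnote{Witt~\cite[Theorem~5]{Wit13} uses this function with the base $1+1/(n-1)$.}
\[
g(x):=\sum_{i=1}^{\ell}g_ix_i,\qquad\text{where }g_i:=\gamma^{r_i}.
\]
It is zero on optimal points and at least one on all others. Since $g_j/n\le\gamma^{j-1}/n=\gamma^j-\gamma^{j-1}$, we have for all integers $0\le a\le b\le\ell$ that
\begin{equation}
\label{eq:telescope}
\frac1n\sum_{a<j\le b}g_j\le\gamma^b-\gamma^a.
\end{equation}
In particular,
\begin{equation}
\label{eq:total}
\frac1n\sum_{j=1}^{\ell}g_j\le\gamma^n-1<\euler-1<2.
\end{equation}

\subsection{Flipping Several Bits Does No Harm on Average}

Single-bit flips alone produce a drift of at least $g(x)/(\euler n)$. We show that the remaining mutations do not reduce it.

\begin{lemma}
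\label{lem:pointwise}
Let $x\in\{0,1\}^n$, let $x'$ be the search point after one iteration of the (1+1)~EA started in $x$, and let $\Delta:=g(x)-g(x')$. Then
\[
\EXP[\Delta]\ge\frac{g(x)}{\euler n}.
\]
\end{lemma}

Theorem~\ref{thm:linear} follows at once. Indeed, $\EXP[g(x^{(0)})]=\frac12\sum_jg_j\le n$ by~(\ref{eq:total}). By the lemma, Corollary~\ref{cor:means} thus applies to $X^{(t)}:=g(x^{(t)})$ with $s_{\min}=1$, $s_0=n$, and $\delta=1/(\euler n)$. For an arbitrary initial point, the choice $s_0=(\euler-1)n$ gives the bound $\euler n(1.55+\ln n)$.

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Let $D$ be the set of one-bits of $x$ that flip and $U$ the set of zero-bits that flip. For an index set $J$, write $w(J):=\sum_{j\in J}w_j$ and $g(J):=\sum_{j\in J}g_j$. The offspring is accepted exactly if $w(U)\le w(D)$, and in this case $\Delta=g(D)-g(U)$.

We regard an event $\mathcal{E}$ as a set of pairs $(D,U)$, and we condition only on events of positive probability. Call an index $j$ \emph{removable} in $\mathcal{E}$ if $(D,U)\in\mathcal{E}$ implies $(D,U\setminus\{j\})\in\mathcal{E}$. For such an index,
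\begin{equation}
\label{eq:removable}
\Pr[j\in U\mid\mathcal{E}]\le\frac1n.
\end{equation}
This is trivial if $x_j=1$. Otherwise, let $\mathcal{E}'$ be the event that $(D,U\cup\{j\})\in\mathcal{E}$. It is contained in $\mathcal{E}$ and independent of whether bit $j$ flips. Hence $\Pr[j\in U,\,\mathcal{E}]=\Pr[j\in U,\,\mathcal{E}']=\Pr[\mathcal{E}']/n\le\Pr[\mathcal{E}]/n$.

If the offspring is rejected or $D=\emptyset$, then $\Delta=0$. Otherwise, exactly one of the following events occurs.
\begin{itemize}
\item[($A_i$)] $D=\{i\}$ and $U=\emptyset$.
\item[($B_{i,k}$)] $D=\{i\}$, $U\ne\emptyset$, $\min U=k$, and $w(U)\le w_i$.
\item[($C$)] $|D|\ge2$ and $w(U)\le w(D)$.
\end{itemize}

For each one-bit $i$ of $x$, the event $A_i$ has probability $\frac1n(1-\frac1n)^{\ell-1}\ge\frac1{\euler n}$ and yields $\Delta=g_i$. Together, these events contribute at least $g(x)/(\euler n)$ to $\EXP[\Delta]$. It remains to show that no other event contributes a negative amount.

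In $C$, every index is removable. By~(\ref{eq:removable}) and~(\ref{eq:total}), we get $\EXP[g(U)\mid C]<2$, whereas $g(D)\ge2$ on $C$. Thus $\EXP[\Delta\mid C]\ge0$.

In $B_{i,k}$, every index other than $k$ is removable. On this event, $w_k\le w_i$ and hence $r_k\le r_i$. Moreover, each $j\in U\setminus\{k\}$ satisfies $j>k$ and $w_j\le w_i-w_k<w_i$, so that $r_k<j\le r_i$. By~(\ref{eq:removable}) and~(\ref{eq:telescope}),
\begin{equation}
\label{eq:lightest}
\EXP[g(U)\mid B_{i,k}]\le g_k+\frac1n\sum_{r_k<j\le r_i}g_j\le g_k+\gamma^{r_i}-\gamma^{r_k}=g_i.
\end{equation}
Thus $\EXP[\Delta\mid B_{i,k}]\ge0$, and the lemma is proven.
\end{proof}

The events $A_i$ and $C$ are handled as in~\cite{Wit13}, and the treatment of $C$ goes back to~\cite{DJW12}. In the remaining case, Witt distinguishes subcases according to the heaviest flipping zero-bit. He then moves the zero-bits to worst-case positions, compares with a process that also accepts rejected offspring, and evaluates a quotient of geometric sums. Inequality~(\ref{eq:lightest}) replaces all of these steps and needs no special treatment of equal weights.

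\section{Discussion and Outlook}
\label{sec:discussion}

We have seen that the multiplicative drift theorem is the comparison of a lower Riemann sum with its integral. This also explains the two terms of the bound. The logarithm is the area over $[s_{\min},s_0]$, where we bound $\Pr[T>t]$ by one. The additive constant is the area over $[0,s_{\min}]$, where Markov's inequality is the better estimate.

Together with Lemma~\ref{lem:pointwise}, this gives a complete proof of the upper bound for linear functions, with the optimal leading constant and without any information on the distribution of the search points after the start. We have not revisited the lower bounds of~\cite{DJW12} or its applications to combinatorial problems.

The proof of Lemma~\ref{lem:pointwise} works for any mutation rate $0<p<1$ with $(1+p)^n\le3$. One takes $\gamma=1+p$ and obtains a drift of at least $p(1-p)^{n-1}g(x)$. The restriction on $p$ is used only for the event $C$. For larger rates $p=c/n$, Witt~\cite{Wit13} obtains the optimal leading constant with a potential that depends on the ratios of the weights. It would be interesting to know whether conditioning on the lightest flipping bit shortens that analysis too.

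\end{document}
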